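# A VC Dimension Lower Bound for Product Unit Networks of Bounded Fan-Out That Is Tight at Limited Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A product unit network that grows during training must learn which inputs each unit multiplies, and with which exponents. For networks with one hidden layer and $n$ inputs of fan-out at most $r$, Schmitt bounded the Vapnik-Chervonenkis (VC) dimension by $O((rn)^4)$ from above and by $\Omega(n\log n)$ from below. We prove the lower bound $(1-o(1))\,rn\log_2(rn^2)$ for $n\ge\log_2^4(rn)$, using only positive inputs and positive integer exponents. The bound is optimal, including its constant, for networks whose output sum loses at most $(rn)^{o(1)}$ bits by cancellation on the shattered set, however large the weights and inputs are. Our networks lose $O(\log^3(rn))$ bits. With no assumption on precision, we conclude for $\log r=n^{o(1)}$ that higher-order neurons of unrestricted degree have asymptotically at least twice the VC dimension of multilinear ones with the same fan-out.

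## 1 Introduction

A higher-order neuron compares a weighted sum of monomials with a threshold. Since there are too many monomials to include them all, a learning algorithm has to select some. The product units of Durbin and Rumelhart (1989) do this by treating exponents as trainable weights. Another way is to add units and connections during training while keeping the network sparse. Both kinds of freedom should increase the number of examples needed for learning, and the Vapnik-Chervonenkis (VC) dimension measures by how much (see Anthony and Bartlett, 1999).

Schmitt (2000) considered the two together. He studied the class of all networks with one hidden layer of product units in which each of the $n$ inputs feeds at most $r$ units. Using the method of Karpinski and Macintyre (1997), he bounded its VC dimension by $O((rn)^4)$, and he obtained the same bound for higher-order neurons of any degree (see also Schmitt, 2002). His lower bound for the class is $\Omega(n\log n)$. It comes from Schmitt (1999), where upper bounds were given for restricted exponents.

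Two later results also apply to this class. Schmitt (2005) showed that $r$ monomials in $n$ variables yield VC dimension at least $rn+1$. Csikós et al. (2019) showed that unions of $r$ half-spaces in dimension $n\ge4$ have VC dimension $\Omega(rn\log r)$, and $r$ product units with large exponents imitate such a union in logarithmic coordinates. These results point to the order $rn\log(rn)$. They do not give the leading term, nor do they tell whether connections and exponents can be fully exploited at the same time.

We show that they can. For $n\ge\log^4(rn)$, almost every one of the $rn$ connections can store about $\log n$ bits in the choice of its endpoint and about $\log(rn)$ further bits in its exponent. This gives the lower bound

$$rn\,\bigl(\log(rn^2)-O(\log\log(rn))\bigr),$$

which is $(2-o(1))\,n\log n$ for fan-out one. No improvement of Schmitt's upper bounds can go below it. We also prove that they can be improved to the same leading term if the sign of the output must be determined by the first $(rn)^{o(1)}$ significant bits of its summands. This condition does not restrict the size of the inputs, the exponents, or the output weights. The order of the VC dimension at unlimited precision remains open.

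Section 2 introduces the network classes and the notion of precision. Upper bounds are derived in Section 3. Section 4 contains the construction that is our main result, and Section 5 lists some open questions.

## 2 Product Unit Networks of Bounded Fan-Out

A network with $n$ inputs and one hidden layer of $h$ product units computes

$$f(x)=v_0+\sum_{j=1}^h v_jM_j(x),\qquad M_j(x)=\prod_{i\in B_j}x_i^{w_{ij}},$$

where $B_j$ is the set of inputs connected to unit $j$. It gives $x$ the label 1 if $f(x)\ge0$, and 0 otherwise. As in Schmitt (2000), a unit that receives a zero input outputs zero. The *fan-out* of input $i$ is the number of sets $B_j$ containing it.

For $r\le h\le rn$, let $\mathcal P(n,r,h)$ be the class of networks with at most $h$ hidden units, fan-out at most $r$, real exponents, and nonnegative inputs. The class $\mathcal H(n,r,h)$ of higher-order neurons is defined likewise, with positive integer exponents and arbitrary real inputs. At most $rn$ units can have a connection, so $h=rn$ places no restriction on the number of units. In this case we write $\mathcal P(n,r)$ and $\mathcal H(n,r)$. These are the classes to which Theorems 3 and 4 of Schmitt (2000) apply. By $\mathcal H_q(n,r)$ we denote the subclass of $\mathcal H(n,r)$ with all exponents at most $q$.

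A class $\mathcal F$ *shatters* a set $S$ if every labeling of $S$ by 0 and 1 is produced by some member of $\mathcal F$. The largest cardinality of a shattered set is $\mathrm{VCdim}(\mathcal F)$.

Let $\|f\|(x)=|v_0|+\sum_j|v_jM_j(x)|$, and let $p$ be a positive integer. We say that the network *decides $x$ with precision $p$* if

$$|f(x)|>2^{-p}\,\|f\|(x).$$

Thus relative errors of at most $2^{-p}$ in the summands cannot change the sign of $f(x)$. The ratio $\|f\|(x)/|f(x)|$ is the usual condition number of a sum (see Higham, 2002). We define $\mathrm{VCdim}_p(\mathcal F)$ like $\mathrm{VCdim}(\mathcal F)$, but require each labeling to be produced by a network that decides all points of $S$ with precision $p$. Clearly $\mathrm{VCdim}_p(\mathcal F)\le\mathrm{VCdim}(\mathcal F)$.

Throughout, $\log$ is the logarithm to base 2, and the constants in $O(\cdot)$ are absolute. We repeatedly use the elementary fact that, for $A\ge2$ and $\mu\ge1$,

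$$\mu\le A+6\log\mu\quad\text{implies}\quad\mu\le A+O(\log A).\tag{1}$$

## 3 Upper Bounds

At limited precision only the summands close to the largest one matter. Finding them by comparing all pairs would cost about $2\log h$ bits per weight, which is twice what we can afford. We avoid this loss by convexity.

Given a list of affine functions on $\mathbb R^d$, call the first entry of maximal value at $\theta$ the *winner* at $\theta$. For several lists, the winners form the *winner vector*. The following lemma is proved by the well-known lexicographic minimum argument (see Matoušek, 2002, Section 8.1). A related count for tropical polynomial systems is due to Bihan (2016).

**Lemma 1.** *Lists of affine functions on $\mathbb R^d$ of total length at most $M$, where $M\ge d$, have at most $(eM/d)^d$ winner vectors.*

**Proof.** Choose one point for each winner vector. For an entry $a$ of a list, let $C_a$ be the convex hull of the chosen points at which $a$ wins. The set on which $a$ wins is convex, so $a$ wins throughout $C_a$.

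Fix a winner vector. The sets $C_a$ of its entries have a nonempty compact intersection. Let $y$ be the lexicographically smallest point of this intersection, and let $Y$ be the convex set of all points lexicographically smaller than $y$. Together with $Y$, the sets $C_a$ have no common point. By Helly's theorem this already holds for at most $d+1$ of these sets, and $Y$ must be among them. Hence $y$ is the lexicographic minimum of the intersection of at most $d$ sets $C_a$.

These entries determine $y$, and $y$ determines the winner vector. So there are at most $\sum_{k\le d}\binom Mk\le(eM/d)^d$ winner vectors. □

Next we count sign vectors of exponential sums. We also keep track of the order of some coordinates, which will allow us to use the symmetry among the hidden units.

**Lemma 2.** *Let $1\le h\le d\le m$ and $T=\lceil\log(h+1)\rceil$. Let each of $f_1,\dots,f_m$ be a nonempty sum of at most $h+1$ terms $\pm e^{z(\theta)}$ with $z$ affine on $\mathbb R^d$, and let $\|f_i\|$ be the sum of the absolute values of the terms. Consider the points $\theta$ that have distinct first $h$ coordinates and satisfy $|f_i|>2^{-p}\|f_i\|$ for all $i$. Let the record of such a point consist of the signs of $f_1,\dots,f_m$ and the order of its first $h$ coordinates. Then the number of records is at most*

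$$\bigl(710\,(h+1)\,T^2(p+T)\,(m/d)^2\bigr)^d .$$

**Proof.** We first use Lemma 1 to discard negligible terms, and then replace the remaining terms by polynomials.

Put $P=p+T$. For each $f_i$, arrange its terms $\pm e^{z_j}$ as the leaves of a binary tree of depth at most $T$, and identify each node with the set of leaves below it. A node $R$ with sibling $R'$ is *dropped* at $\theta$ if

$$\max_{j\in R}z_j+P<\max_{j\in R'}z_j .$$

Whether this happens can be read from the winner of the list consisting of the functions $z_j+P$, $j\in R$, followed by the functions $z_j$, $j\in R'$. Each term occurs in at most $2T$ such lists. We add a list of length two for each pair among the first $h$ coordinates. The total length is at most $2m(h+1)T+h(h-1)\le3m(h+1)T$. By Lemma 1 the number of winner vectors is at most

$$\bigl(3e\,(h+1)\,T\,m/d\bigr)^d.\tag{2}$$

Fix a winner vector. It determines the order of the first $h$ coordinates. For each $f_i$, it also determines the set $A_i$ of leaves that lie in no dropped node. Let $\theta$ be one of the points under consideration that has this winner vector, and let $z^*$ be the largest of the values $z_j(\theta)$ occurring in $f_i$.

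A leaf attaining $z^*$ belongs to $A_i$, and every leaf outside $A_i$ satisfies $z_j<z^*-P$. Every leaf in $A_i$ satisfies $z_j\ge z^*-PT$, because on its path to the root the maximum grows by at most $P$ in each step. Thus, if $j_0$ is the first element of $A_i$ and $Q=PT$, then $|z_j-z_{j_0}|\le Q$ for all $j\in A_i$.

Let $E$ be the Taylor polynomial of the exponential function of degree $8Q$. For $|y|\le Q$ we have

$$|e^y-E(y)|\le e^Q\frac{Q^{8Q+1}}{(8Q+1)!}\le e^Q(e/8)^{8Q}\le e^{-P}.$$

Define $g_i=\sum_{j\in A_i}\pm E(z_j-z_{j_0})$, with the signs taken from $f_i$. This is a polynomial in $\theta$ of degree at most $8Q$, and it depends only on the winner vector. At $\theta$ each term of $f_i$, whether kept or dropped, causes an error of at most $e^{z^*-P}$. Hence

$$|f_i-e^{z_{j_0}}g_i|\le(h+1)e^{z^*-P}\le2^{-p}\|f_i\|<|f_i|.$$

So $g_i(\theta)$ is nonzero and has the sign of $f_i(\theta)$.

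By the theorem of Warren (1968), $m\ge d$ polynomials of degree at most $\Delta$ in $d$ variables take at most $(4e\Delta m/d)^d$ sign vectors in $\{-1,1\}^m$. We set $\Delta=8T(p+T)$, multiply by (2), and use $96e^2<710$. □

For a fixed architecture we obtain a counterpart of the bound $O((hW)^2)$ in Theorem 1 of Schmitt (2000).

**Theorem 3.** *Let $\mathcal N$ be an architecture with nonnegative inputs, one hidden layer of $h\ge4$ product units, and $W$ weights, counting exponents, output weights and the bias. Then*

$$\mathrm{VCdim}_p(\mathcal N)\le W\bigl(\log h+O(\log(p\log h))\bigr).$$

**Proof.** Suppose that $m\ge W$ points are shattered with precision $p$. The precision condition is a strict inequality, so we may perturb the output weights until $v_0,\dots,v_h$ are nonzero and have distinct absolute values.

Fix their signs, which can be done in at most $2^W$ ways. Take as parameters $\ln|v_1|,\dots,\ln|v_h|$, $\ln|v_0|$, and the exponents. At each of the $m$ points, the nonzero summands of $f$ form a sum as in Lemma 2, with $d=W$. For $\mu=m/W$ the lemma gives $\mu\le\log h+O(\log(p\log h))+2\log\mu$, and (1) completes the proof. □

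We now let the connections vary as well.

**Theorem 4.** *Let $r\le h\le rn$ and $h\ge4$, and let $\mathcal F$ be $\mathcal P(n,r,h)$ or $\mathcal H(n,r,h)$. Then*

$$\mathrm{VCdim}_p(\mathcal F)\le rn\Bigl(\log\frac{h^2}{r}+O(\log(p\log h))\Bigr).$$

**Proof.** Let $d=rn+h+1$, so that $rn\le d\le3rn$. Suppose that $m\ge d$ points are shattered with precision $p$, and choose a network for each labeling. We may assume that it has exactly $h$ hidden units, by adding units with no connections and tiny output weights. As before, we may assume that $v_0,\dots,v_h$ are nonzero and have distinct absolute values.

The *type* of a network consists of its connections, the signs of $v_0,\dots,v_h$, and, for higher-order neurons, the parities of the exponents. The part of the type that concerns one input can be specified by naming $r$ units and marking each connection as absent, even, or odd. So there are at most $(3eh/r)^{rn}2^{h+1}$ types. At each point, the type determines which summands vanish and which signs the others have. Therefore Lemma 2 applies to each type, with the parameters of the preceding proof padded to $d$ coordinates.

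Renumbering the hidden units changes neither $f$ nor $\|f\|$, but the $h!$ renumberings give different orders of $\ln|v_1|,\dots,\ln|v_h|$. Each labeling thus gives rise to $h!$ different pairs of a type and a record. It follows that

$$2^m\,h!\le(3eh/r)^{rn}\,2^{h+1}\bigl(710(h+1)T^2(p+T)(m/d)^2\bigr)^d .$$

We take logarithms and use $\log h!\ge h\log h-h\log e$ and $\log h\le h\le rn$. This yields

$$m\le rn\log\frac hr+rn\log h+O\bigl(rn\log(p\log h)\bigr)+6rn\log\frac m{rn}.$$

Now apply (1) with $\mu=m/(rn)$. □

For comparison we state what plain counting gives when the exponents are bounded, which is the setting of Schmitt (1999). No assumption on precision is needed here.

**Theorem 5.** *For $n\ge4$ we have $\mathrm{VCdim}(\mathcal H_q(n,r))\le rn\bigl(\log(nq)+O(\log\log(nq))\bigr)$.*

**Proof.** The connections and exponents can be chosen in at most $\binom{rn}{r}^n(q+1)^{rn}\le(en(q+1))^{rn}$ ways. Once they are fixed, $f$ is linear in $rn+1$ weights. By Sauer's lemma it then produces at most $(em/(rn+1))^{rn+1}$ labelings of $m\ge rn+1$ points. If the points are shattered, the product of these two numbers is at least $2^m$, and the claim follows from (1). □

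## 4 Lower Bounds

We shall store a string of labels by pointing to a hidden unit whose number encodes the string. Encodings of this kind go back to the superlinear bounds for threshold networks of Sakurai (1993) and Maass (1994). Here different pointers must reach different units, even when their strings are equal. The next lemma arranges this. It adapts the matching argument behind cuckoo hashing with many choices (Fotakis et al., 2005). The symbol $\oplus$ denotes bitwise addition modulo 2.

**Lemma 6.** *Let $\ell\ge2$, $D\ge4\ell^2$ and $b\ge1$ be integers with $D2^b\le2^\ell$. Put $V=\{0,\dots,D-1\}\times\{0,1\}^b$ and $s=\lfloor(1-1/\ell)|V|\rfloor$. There are maps $\lambda_1,\dots,\lambda_s:V\to\{0,1\}^b$ of the form*

$$\lambda_i(\delta,u)=u\oplus z_{i,\delta}$$

*such that, for all $y_1,\dots,y_s\in\{0,1\}^b$, there are distinct $j_1,\dots,j_s\in V$ with $\lambda_i(j_i)=y_i$ for every $i$.*

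**Proof.** Choose the strings $z_{i,\delta}$ independently and uniformly. If the conclusion fails, Hall's theorem gives $k\ge1$ indices $i$, strings $y_i$ for them, and a set $X\subseteq V$ of size $k-1$ that contains all the sets $\lambda_i^{-1}(y_i)$. For given $k$ there are at most $2^{3\ell k}$ such choices.

Fix one of them, and let $X_\delta$ be the part of $X$ with first component $\delta$. By the inequality of arithmetic and geometric means,

$$\Pr\bigl[\lambda_i^{-1}(y_i)\subseteq X\bigr]=\prod_\delta\frac{|X_\delta|}{2^b}\le\Bigl(\frac{|X|}{|V|}\Bigr)^D\le(1-1/\ell)^D\le2^{-4\ell}.$$

These events are independent for different $i$. So the probability of failure is at most $\sum_{k\ge1}2^{-\ell k}<1$. □

We come to the main result.

**Theorem 7.** *Let $r\le h\le rn$, $h\ge4$, $n\ge\log^4h$, and $p\ge3\log^3h$. Let $\mathcal F$ be $\mathcal P(n,r,h)$ or $\mathcal H(n,r,h)$. Then*

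$$\mathrm{VCdim}(\mathcal F)\ge\mathrm{VCdim}_p(\mathcal F)\ge rn\Bigl(\log\frac{h^2}{r}-O(\log\log h)\Bigr).$$

*The bound holds even if all inputs are positive and all exponents are positive integers.*

**Proof.** We shatter points of two kinds. A point of the first kind turns off one input and tests one bit of the number of a unit that this input feeds. Its label will depend only on the connections. A point of the second kind gives a whole block of inputs the same value, so that only the exponents matter. As this value increases, the units are activated one after the other. The output is then a running sum, from which we read one bit of the number of the unit activated last. To do so we subtract a stored earlier value of the sum. Each stored value serves many points, and so the storage is cheap.

*Parameters.* We may assume that $h$ is larger than any given constant, since otherwise the bound is trivial. Put $\ell=\lceil\log h\rceil$, and choose powers of two $D\in[4\ell^2,8\ell^2)$ and $L\in[\ell^3,2\ell^3)$. Let $\nu$ be the largest power of two not exceeding $\max\{1,h/(r\ell^2)\}$, and let $r'=\min\{r,\,h-\lceil r/\ell\rceil-1\}$. Then

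$$\frac h{2r\ell^2}\le\nu\le\frac n{\ell^2},\qquad(1-2/\ell)\,r\le r'\le r .$$

Let $H$ be the largest power of two not exceeding $r'\nu/\ell$, so that $h/(8\ell^3)\le H\le h$. Define $b$ by $H=LD2^b$. Define $a$ by $\nu=D2^a$ if $\nu>D$, and put $a=0$ otherwise. Then $0\le a\le\ell$, $1\le b\le\ell$, and

$$a\ge\log(h/r)-O(\log\ell),\qquad b\ge\log h-O(\log\ell).\tag{3}$$

*Units.* There are $r'\nu$ *main units*, $\lceil r/\ell\rceil$ *storage units*, and one *offset unit*. These are at most $h$ units. For $\nu=1$ this follows from the choice of $r'$, and for $\nu>1$ from $r\nu\le h/\ell^2$.

Number the main units from 0, using $\ell$ binary digits. We group them into consecutive intervals in two ways, starting at 0 each time. There are $r'$ *rows* of $\nu$ units, and there are $\lfloor r'\nu/H\rfloor$ *pools* of $H$ units. The pools contain at least $(1-1/\ell)r'\nu$ units. Rows and pools are both specified by leading digits. Let $\delta(j)$ be the number formed by the lowest $\log D$ digits of $j$.

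If $a\ge1$, a unit $j$ is specified within its row by $\delta(j)$ and the next $a$ digits. Lemma 6, with $a$ in place of $b$, therefore provides maps $\lambda_1,\dots,\lambda_s$ from each row to $\{0,1\}^a$, where $s=\lfloor(1-1/\ell)\nu\rfloor$.

Within its pool, $j$ is specified by $\delta(j)$, the next $b$ digits, and the following $\log L$ digits. The latter form the *rank* $\alpha(j)\in\{0,\dots,L-1\}$, which is defined in this way for all main units. Lemma 6 provides maps $\lambda'_1,\dots,\lambda'_{s'}$ from each pool to $\{0,1\}^b$ that ignore the rank, where $s'=\lfloor(1-1/\ell)H/L\rfloor$.

Main unit $j$ has output weight $v_j=2^{\alpha(j)+1}$. All other units have output weight $-1$, and $v_0=0$.

*Inputs.* Let $K$ be a large integer, to be fixed at the end. All limits refer to $K\to\infty$. An input is *on* if its value is 1, and *off* if its value is $e^{-K}$. Every factor $x_i^{w_{ij}}$ below has a finite limit, so the output of a unit tends to 0 if one of its inputs is off. There are five kinds of inputs.

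1. *Control inputs.* For each digit position, partition the main units into at most $2D$ classes according to $\delta(j)$ and the digit at that position. Cut each class into as few parts of size at most $r$ as possible. Connect a new input to the units of each part, with exponent 1. This takes at most $\ell(\nu+2D)$ inputs. We *select* a set of main units by turning control inputs on or off so that exactly these units have all their control inputs on. Any set defined by one condition per position, involving the digit there and $\delta(j)$, can be selected. In particular, we can select the units of a given row or pool for which a given bit of $\lambda_i(j)$ or $\lambda_i'(j)$, respectively, has a given value.

2. *Address inputs.* Number the storage units with $\ell$ binary digits. For each position and digit value, connect a new input with exponent 1 to the storage units having that digit. These $2\ell$ inputs can select any single storage unit, or none.

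3. *Storage inputs.* There are $\lceil n/\ell\rceil$ of these, each connected to all storage units. We call these connections *cells*. There are at least $rn/\ell^2$ cells.

4. *The offset input.* It is the only input of the offset unit and has exponent 1. We denote its value by $\tau$.

5. *Data inputs.* The remaining inputs are divided into $k$ *blocks* of size $\nu$, leaving fewer than $\nu$ unused. Unused inputs are always on. Each block will be connected to each row by a bijection.

Every fan-out is at most $r$, and every main unit receives exactly one connection from each block. Since $n\ge\log^4h$, the first four kinds take $O(n/\ell)$ inputs. Hence

$$k\nu\ge(1-O(1/\ell))\,n.\tag{4}$$

The connection from block $I$ to main unit $j$ will have an integer *level* $t_I(j)\ge0$ and the exponent $K^{2t_I(j)}$. For an integer $t\geq 0$ put $\xi_t=\exp(-K^{-2t-1})$. Then

$$\xi_t^{\,K^{2t_I(j)}}\longrightarrow\begin{cases}1&\text{if }t_I(j)\le t,\\0&\text{if }t_I(j)>t.\end{cases}\tag{5}$$

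Only the bijections, the levels, and the exponents of the cells will depend on the labeling.

*Points of the first kind.* There are none if $a=0$. Otherwise there is one point $(I,R,i,\kappa)$ for each block $I$, row $R$, index $1\le i\le s$, and bit position $1\le\kappa\le a$. At this point the $i$-th input of $I$ is off. All other data inputs and all storage inputs are on, and no storage unit is selected. The control inputs select

$$A=\{j\in R:\ \lambda_i(j)_\kappa=0\},$$

and $\tau=\sum_{j\in A}v_j-1/2$, which is positive.

Let a labeling be given. For fixed $I$ and $R$, let $y_i\in\{0,1\}^a$ be the string of labels of the points $(I,R,i,\kappa)$. By Lemma 6 there are distinct units $j_1,\dots,j_s\in R$ with $\lambda_i(j_i)=y_i$. Connect the $i$-th input of $I$ to $j_i$, and complete this to a bijection between $I$ and $R$.

Consider the output at $(I,R,i,\kappa)$. If the label is 1, then $j_i\notin A$, and the output tends to $1/2$. If the label is 0, then $j_i\in A$, and the output tends to $1/2-v_{j_i}\le-3/2$. This holds whatever the levels are.

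*Points of the second kind.* There is one point $(I,G,i,\alpha,\kappa)$ for each block $I$, pool $G$, index $1\le i\le s'$, rank $0\le\alpha<L$, and bit position $1\le\kappa\le b$. We reserve a separate cell for each quadruple $(I,G,i,\kappa)$. This is possible because the number of quadruples is at most

$$k\cdot\frac{r'\nu}H\cdot\frac HL\cdot b\le\frac{rn}{\ell^2}.$$

Put $t(i,\alpha)=(i-1)L+\alpha+1$. At the point $(I,G,i,\alpha,\kappa)$, all inputs of $I$ have the value $\xi_{t(i,\alpha)}$ and all other data inputs are on. The control inputs select

$$A'=\{j\in G:\ \lambda'_i(j)_\kappa=1\},$$

a set that does not depend on $\alpha$. The address inputs select the storage unit of the reserved cell. The storage input of that cell has the value $e^{1/K}$, and the other storage inputs are on. Finally, $\tau=2^{\alpha+1}-3/2$.

Given the labeling, fix $I$ and $G$, and let $y_{i,\alpha}\in\{0,1\}^b$ be the string of labels of the points $(I,G,i,\alpha,\kappa)$. For each $\alpha$, Lemma 6 gives distinct units $j_{1,\alpha},\dots,j_{s',\alpha}$ of rank $\alpha$ in $G$ with $\lambda'_i(j_{i,\alpha})=y_{i,\alpha}$. Set

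$$t_I(j_{i,\alpha})=t(i,\alpha).$$

All levels not assigned in this way are 0. For each quadruple $(I,G,i,\kappa)$ define

$$C=\sum_{j\in A',\ t_I(j)\le(i-1)L}v_j ,$$

and give its cell the exponent $\lfloor K\ln(C+1)\rfloor+1$. Unused cells get exponent 1.

Consider the output at $(I,G,i,\alpha,\kappa)$. The units of $G$ whose level lies in $((i-1)L,\,t(i,\alpha)]$ are exactly $j_{i,0},\dots,j_{i,\alpha}$. The unit $j_{i,\beta}$ has output weight $2^{\beta+1}$, and it belongs to $A'$ if and only if $(y_{i,\beta})_\kappa=1$. By (5), whatever the bijections are, the contribution of the main units tends to

$$C+\sum_{\beta=0}^{\alpha}2^{\beta+1}(y_{i,\beta})_\kappa .$$

The contribution of the storage units tends to $-(C+1)$. The output therefore tends to

$$\sum_{\beta=0}^{\alpha}2^{\beta+1}(y_{i,\beta})_\kappa-2^{\alpha+1}+\frac12 .$$

This is at least $1/2$ if the label $(y_{i,\alpha})_\kappa$ is 1, and at most $-3/2$ if it is 0.

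*Precision.* For every labeling and every point, the limit of $f$ has the required sign and absolute value at least $1/2$. The limit of $\|f\|$ is at most $4h2^L\le2^{L+\ell+2}$. There are finitely many labelings and points. So for one sufficiently large $K$, all labelings are produced with precision $L+\ell+4\le3\log^3h$. The points do not depend on the labeling, and since all labelings occur, they are distinct. All their coordinates are positive, and all exponents are positive integers.

*Counting.* By (4), there are $kr'sa\ge(1-O(1/\ell))\,rn\,a$ points of the first kind. The number of points of the second kind is

$$k\,\lfloor r'\nu/H\rfloor\,s'Lb\ge(1-O(1/\ell))\,rn\,b .$$

As $a+b\le2\ell$, the total is at least $rn(a+b-O(1))$. Together with (3) this proves the theorem. □

Taking $h=rn$ in Theorems 4 and 7 gives the result announced in the introduction.

**Corollary 8.** *Let $n\to\infty$ with $n\ge\log^4(rn)$, and let $\mathcal F$ be $\mathcal P(n,r)$ or $\mathcal H(n,r)$. Then*

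$$\mathrm{VCdim}(\mathcal F)\ge(1-o(1))\,rn\log(rn^2).$$

*If moreover $3\log^3(rn)\le p\le(rn)^{o(1)}$, then*

$$\mathrm{VCdim}_p(\mathcal F)=(1+o(1))\,rn\log(rn^2).$$

At the other extreme, $h=r$, the networks of Theorem 7 fit into one fully connected architecture with $hn+h+1$ weights. Hence the leading term of Theorem 3 cannot be lowered either.

Finally we compare restricted with unrestricted exponents. This statement concerns the ordinary VC dimension only.

**Corollary 9.** *Let $n\to\infty$ with $\log r\le n^{o(1)}$ and $1\le q\le n^{o(1)}$. Then $\mathrm{VCdim}(\mathcal H_q(n,r))=(1+o(1))\,rn\log n$, and*

$$\frac{\mathrm{VCdim}(\mathcal H(n,r))}{\mathrm{VCdim}(\mathcal H_q(n,r))}\ge(1-o(1))\Bigl(2+\frac{\log r}{\log n}\Bigr).$$

**Proof.** In the proof of Theorem 7 with $h=rn$, keep only the points of the first kind, remove the storage units, and set all levels to 0. Every exponent is then 1, and $rn(\log n-O(\log\log(rn)))$ points are shattered. Theorem 5 gives the matching upper bound. The ratio follows from Corollary 8. □

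## 5 Conclusions

We have shown that a sparse layer of product units can store independent information in its connections and in its exponents. For $n\ge\log^4(rn)$, the resulting lower bound has the leading term $rn\log(rn^2)$. By Theorem 4, exceeding it by a fixed factor $1+\varepsilon$ would require precision $(rn)^{\Omega(\varepsilon)}$, and shattering $(rn)^{1+\varepsilon}$ points would require precision $2^{\Omega((rn)^\varepsilon)}$.

We have not shown that such extreme cancellation is useless. For sums of products of sparse polynomials it produces superpolynomially many sign changes (Frijio, 2026), and we do not know whether a single hidden layer can profit from a similar effect. Two further questions remain. Our exponents are very large, and the leading term for exponents polynomial in $n$ is undetermined. Also, our construction needs many inputs to select its units, so it does not cover a fixed number of inputs with growing fan-out.
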